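\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\so}{\mathrm{sp}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{The Originality Penalty: A Proof by Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Why does a sole buyer of training data depress the effort of original creators
more than that of imitators? \citet{dai2026} establish this ``originality
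penalty'' by inverting a covariance matrix, differentiating the resulting
precision, proving it concave, and solving first-order conditions. We give a
simpler proof that needs none of these steps. A random variable whose covariance
with every signal equals one bounds the precision by a linear function of effort.
Completing a square then yields the market equilibrium, the social optimum, and
the uniqueness of both. The full originality penalty, including the constants
$1/2$ and $2^{-1/3}$, follows in a few lines, as does under-investment. The only
inequality we invoke is Cauchy--Schwarz.
\end{abstract}

\section{Introduction}

Giving creators property rights in their work ensures that an AI firm must pay to
train on it. It does not ensure that the firm pays enough. \citet{dai2026} study a
firm that posts prices to creators whose errors share a common factor, and they
compare the resulting efforts with those a social planner would choose. The market
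produces too little information, and it cuts the effort of the most original
creators by the largest proportion. A creator with no exposure to the common factor
supplies half of her efficient effort, whereas each member of a large crowd of
identical imitators supplies about $79\%$ of hers.

We take this originality penalty, their Proposition~2, as the main theorem of that
paper. We prove it together with their Proposition~1, which provides uniqueness and
under-investment. Their dynamic model and their data intermediary are the subject
of separate results, which we do not revisit.

What makes the problem awkward is that the precision of the firm's estimate is a
nonlinear function of all the efforts at once. Our approach is never to compute
this function. We bound it above by a \emph{linear} function of effort, for which
the problems of the firm and the planner are solved by completing a square. The
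bound has one free parameter, and we choose it so that the bound is exact at the
solution. This single verification shows that an optimum exists, that it is unique,
and what it is. It also covers optima at which some creators exert no effort.

Section~\ref{sec:literature} compares this argument with the original one and
credits the ideas it uses. Section~\ref{sec:model} sets up the market and states
the results. Complete proofs, starting from the signal model, are in
Appendix~\ref{app:proofs}.

\section{Existing Proof and Literature}\label{sec:literature}

The only earlier proof we know of is in Appendix~A of \citet{dai2026}. The table
lists its steps next to what replaces them here.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.17\textwidth}p{0.44\textwidth}p{0.29\textwidth}}
\hline
Step & \citet{dai2026} & This paper\\
\hline
Precision & Aitken's generalized least squares theorem and the
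Sherman--Morrison--Woodbury identity & Cauchy--Schwarz\\
Optimal efforts and uniqueness & Gradient of the precision, first-order conditions,
and convexity of quadratic-over-linear functions & Completing a square\\
Under-investment & An auxiliary minimum-cost function, its strict convexity, and
its derivative & Precision is twice welfare minus profit\\
Ranking & Comparing two cubic equations, then differentiating the effort ratio &
The same comparison, then inspecting a fraction\\
Large markets & Asymptotics of two further fixed-point equations & Dividing one
cubic by the other\\
\hline
\end{tabular}
\end{center}

The saving lies mainly in the first three rows. The effort formulas, the cubic
equations, and the idea of ranking creators by comparing the two roots are all due
to \citet{dai2026}. They arrive at the cubic as a necessary condition at the end of
their calculation. We start from it and check directly that it is sufficient, which
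makes that calculation unnecessary.

Our tools are classical. The linear bound is an instance of the covariance
inequality behind the Cram\'er--Rao bound \citep{rao1945,cramer1946}, and tuning
its parameter amounts to choosing a least favorable direction in the sense of
\citet{stein1956}. Certifying an allocation of precision by a matching dual bound
is a standard method in optimal experimental design
\citep{elfving1952,kiefer1959,pukelsheim1980}; see \citet{sagnol2011} for a
Cauchy--Schwarz argument of this kind under a linear budget. Our proof of
under-investment is the usual revealed-preference comparison. Estimation from
sources that choose their accuracy at a cost is also studied by \citet{cai2015} and
\citet{gast2020}. What we add is the short route that these tools give to the
originality penalty.

\section{Static Model and the Two Market Failures}\label{sec:model}

We first recall the market of \citet{dai2026}, keeping their notation. We then state
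the two results and describe the idea behind the proofs.

\subsection{Model Setup}\label{sec:setup}

One buyer wishes to learn an unknown number $X$ from $N\ge 2$ creators.

\paragraph{Signals.}
Creator $i$ has a known loading $\beta_i\ge 0$ on a common factor $\eta$; a lower
loading means more original content. At a cost of $\frac c2h_i^2$, where $c>0$, she
exerts effort $h_i\ge 0$ and produces
\begin{equation*}
s_i=X+\beta_i\eta+\varepsilon_i,\qquad \eta\sim\mathcal N(0,v),\quad
\varepsilon_i\sim\mathcal N(0,h_i^{-1}).
\end{equation*}
All noise terms are independent, and $v>0$.\footnote{\citet{dai2026} draw $\eta$ in
two Gaussian stages, with variances $\gamma$ and $\sigma_\eta^2$. Only the total
$v=\sigma_\eta^2+\gamma$ enters the static model.} A creator is \emph{active} if
$h_i>0$. An inactive creator contributes no signal.

\paragraph{Precision.}
A linear unbiased estimator is a combination $\hat X=\sum_i w_is_i$ of the active
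signals, with real weights that sum to one. The \emph{effective precision}
$K(\bm h)$ is the largest value of $1/\Var(\hat X)$ over such estimators, and
$K(\bm 0)=0$. Admitting nonlinear unbiased estimators changes nothing
(Remark~\ref{rem:nonlinear}).

\paragraph{Payoffs.}
The buyer posts a price $p_i\ge0$ per unit of effort. Creator $i$ maximizes
$p_ih_i-\frac c2h_i^2$ and so chooses $h_i=p_i/c$. Inducing the effort vector
$\bm h$ thus costs the buyer $c\|\bm h\|^2$, twice the cost of producing it. Profit
and social welfare are
\begin{equation}\label{eq:objectives}
\Pi(\bm h)=K(\bm h)-c\|\bm h\|^2,\qquad W(\bm h)=K(\bm h)-\frac c2\|\bm h\|^2.
\end{equation}

\begin{definition}[Outcomes and Non-Redundancy]
A \emph{market equilibrium} $\bm h^\ast$ maximizes $\Pi$ over $\mathbb R^N_{\ge0}$,
and a \emph{social optimum} $\bm h^\so$ maximizes $W$ over the same set. Creator $i$
is \emph{non-redundant} if $\beta_i\Lambda(\bm h^\so)<1$, where
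\begin{equation}\label{eq:Lambda}
\Lambda(\bm h):=\frac{\sum_j h_j\beta_j}{v^{-1}+\sum_j h_j\beta_j^2}.
\end{equation}
\end{definition}

\subsection{Results: Under-Investment and Its Incidence}

The first result says that the market delivers less information than the planner
would.

\begin{proposition}[Under-Investment]\label{prop:under}
The market equilibrium and the social optimum exist and are unique, and
$K(\bm h^\ast)<K(\bm h^\so)$.
\end{proposition}

The second says who bears the shortfall. It concerns the share
$R_i:=h_i^\ast/h_i^\so$ of her efficient effort that creator $i$ supplies in the
market.

\begin{proposition}[Originality Penalty]\label{prop:penalty}
Every non-redundant creator has $h_i^\so>0$, and among non-redundant creators
$\beta_i>\beta_j$ implies $R_i>R_j$. In addition:
\begin{itemize}
\item[(a)] \textbf{Innovators.} Let $M:=\sqrt{vN/c}$. If $\beta_i<1/M$, then
creator $i$ is non-redundant and
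\begin{equation*}
\frac12\le R_i\le\frac{1}{2(1-M\beta_i)^2}.
\end{equation*}
Thus $R_i=\frac12$ when $\beta_i=0$, and $R_i\to\frac12$ as $\beta_i\to0$, uniformly
in the other loadings.
\item[(b)] \textbf{Imitators.} Every non-redundant creator with $\beta_i>0$ has
$R_i>\frac12$.
\item[(c)] \textbf{Homogeneous markets.} If $\beta_i=\beta>0$ for all $i$, then all
creators are non-redundant and, for fixed $\beta$, $c$ and $v$,
\begin{equation*}
\lim_{N\to\infty}R_i=2^{-1/3}.
\end{equation*}
\end{itemize}
\end{proposition}

This contains Proposition~2 of \citet{dai2026}. They assume that all creators are
non-redundant, while we assume it only of those being compared. Part~(a) is a
quantitative form of their assertion that $R_i\approx\frac12$ when
$\beta_i\approx0$, whatever the other loadings. Part~(b) covers their case
$\beta_i\gg0$.

To see where the proof comes from, suppose that $X$ rises by one unit. For any number
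$t$, the buyer would see the same signals if $X$ stayed put, $\eta$ rose by $t$, and
each $\varepsilon_i$ rose by $1-\beta_it$. The buyer cannot detect the first change
any better than an observer of the noise terms could detect the second. Its precision
is therefore at most
\begin{equation}\label{eq:L}
L_t(\bm h):=\frac{t^2}{v}+\sum_{i=1}^N h_i(1-\beta_it)^2,
\end{equation}
which is linear in effort. Under this bound each unit of creator $i$'s effort is
worth $(1-\beta_it)^2$. The buyer faces twice the planner's cost, which by itself
would halve every effort. But the value of $t$ that makes the bound exact is smaller
for the buyer than for the planner. This raises the worth of an imitator's effort and
does nothing for a creator with $\beta_i=0$. Appendix~\ref{app:proofs} makes this
reasoning rigorous.

\section{Conclusion}

Both static market failures follow from one linear bound on precision. The bound
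separates the problems of the buyer and the planner into one quadratic per creator,
linked only through the number $t$. Market power halves every effort and lowers $t$.
The second effect softens the first only for creators exposed to the common factor,
and that difference is the originality penalty.

\appendix
\bigskip
\begin{center}\LARGE Technical Appendix\end{center}

\section{Proofs for Section~\ref{sec:model}}\label{app:proofs}

We solve the buyer's and the planner's problems together, and then read
Propositions~\ref{prop:under} and~\ref{prop:penalty} off the solution. The two
closing remarks are not used in the proofs.

\subsection{Linear Bound and Optimal Efforts}

Clearing the denominator in \eqref{eq:Lambda} shows that
\begin{equation}\label{eq:tight}
t=\Lambda(\bm h)\quad\Longleftrightarrow\quad
\frac tv=\sum_i\beta_ih_i(1-\beta_it).
\end{equation}

\begin{lemma}[Linear Bound on Precision]\label{lem:bound}
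For all $\bm h\in\mathbb R^N_{\ge0}$ and $t\in\mathbb R$, the function $L_t$ in
\eqref{eq:L} satisfies $K(\bm h)\le L_t(\bm h)$, with equality if $t=\Lambda(\bm h)$.
\end{lemma}

\begin{proof}
The case $\bm h=\bm 0$ is immediate. Otherwise let $i$ range over the active
creators, and set
\begin{equation*}
u_i:=1-\beta_it,\qquad Z:=\frac tv\,\eta+\sum_ih_iu_i\varepsilon_i.
\end{equation*}
Then $\Var(Z)=L_t(\bm h)$, and $\Cov(s_i,Z)=\beta_it+u_i=1$ for every $i$. Each
linear unbiased estimator therefore has $\Cov(\hat X,Z)=1$, and Cauchy--Schwarz gives
$1\le\Var(\hat X)\Var(Z)$. This is the bound.

If $t=\Lambda(\bm h)$, then \eqref{eq:tight} gives $Z=\sum_ih_iu_i(s_i-X)$. Taking
the covariance of both sides with $Z$ yields $\Var(Z)=\sum_ih_iu_i$. So the weights
$h_iu_i/\Var(Z)$ sum to one. The estimator they define equals $X+Z/\Var(Z)$, whose
precision is $\Var(Z)$.
\end{proof}

\begin{lemma}[Optimal Efforts]\label{lem:effort}
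For each $k>0$, the equation
\begin{equation}\label{eq:cubic}
kt=f(t),\qquad\text{where } f(t):=v\sum_i\beta_i(1-\beta_it)^3,
\end{equation}
has a unique real root $t$, which is positive if $\bm\beta\ne\bm0$. The vector
$\bm g$ with $g_i=(1-\beta_it)^2/k$ satisfies $\Lambda(\bm g)=t$ and is the unique
maximizer of $K(\bm h)-\frac k2\|\bm h\|^2$ over $\mathbb R^N_{\ge0}$.
\end{lemma}

\begin{proof}
The claims about the root hold because $f$ is continuous and nonincreasing on
$\mathbb R$, with $f(0)=v\sum_i\beta_i$. Dividing \eqref{eq:cubic} by $kv$ gives
$\Lambda(\bm g)=t$, by \eqref{eq:tight}. Hence, by Lemma~\ref{lem:bound}, every
$\bm h\in\mathbb R^N_{\ge0}$ satisfies
\begin{equation*}
K(\bm h)-K(\bm g)\le L_t(\bm h)-L_t(\bm g)=k\sum_ig_i(h_i-g_i)
=\frac k2\Big(\|\bm h\|^2-\|\bm g\|^2-\|\bm h-\bm g\|^2\Big).
\end{equation*}
The objective at $\bm h$ thus falls short of that at $\bm g$ by at least
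$\frac k2\|\bm h-\bm g\|^2$.
\end{proof}

By \eqref{eq:objectives}, the buyer has $k=2c$ and the planner has $k=c$. Call the
corresponding roots $t^\ast$ and $t^\so$. Then $t^\ast=\Lambda(\bm h^\ast)$,
$t^\so=\Lambda(\bm h^\so)$, and
\begin{equation}\label{eq:efforts}
h_i^\ast=\frac{(1-\beta_it^\ast)^2}{2c},\qquad
h_i^\so=\frac{(1-\beta_it^\so)^2}{c}.
\end{equation}
Moreover,
\begin{equation}\label{eq:order}
0<t^\ast<t^\so\qquad\text{if }\bm\beta\ne\bm0,
\end{equation}
since $t^\ast\ge t^\so$ would give $2ct^\ast=f(t^\ast)\le f(t^\so)=ct^\so\le ct^\ast$,
which is impossible for $t^\ast>0$.

\subsection{Under-Investment (Proof of Proposition~\ref{prop:under})}

\begin{proof}[Proof of Proposition~\ref{prop:under}]
Lemma~\ref{lem:effort} gives existence and uniqueness. The two optima are distinct:
their values of $\Lambda$ differ by \eqref{eq:order} if $\bm\beta\ne\bm0$, and
$h_i^\ast=\frac1{2c}\ne\frac1c=h_i^\so$ if $\bm\beta=\bm0$. Since $K=2W-\Pi$,
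\begin{equation*}
K(\bm h^\ast)=2W(\bm h^\ast)-\Pi(\bm h^\ast)<2W(\bm h^\so)-\Pi(\bm h^\so)
=K(\bm h^\so).\qedhere
\end{equation*}
\end{proof}

\subsection{Originality Penalty (Proof of Proposition~\ref{prop:penalty})}

\begin{proof}[Proof of Proposition~\ref{prop:penalty}]
If $\bm\beta=\bm0$, every creator is non-redundant with $R_i=\frac12$, and we are
done. Assume $\bm\beta\ne\bm0$. A non-redundant creator has $1-\beta_it^\so>0$, so
\eqref{eq:efforts} and \eqref{eq:order} give $h_i^\so>0$ and
\begin{equation}\label{eq:ratio}
\sqrt{2R_i}=\frac{1-\beta_it^\ast}{1-\beta_it^\so}
=1+\frac{\beta_i(t^\so-t^\ast)}{1-\beta_it^\so}.
\end{equation}
The roots are common to all creators. In the last fraction, the numerator vanishes at
$\beta_i=0$ and strictly increases with $\beta_i$, while the denominator is positive
and decreases. This proves the ranking, part~(b), and the bound $R_i\ge\frac12$.

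For (a), multiply the planner's equation \eqref{eq:cubic} by $t^\so$. As
$x(1-x)^3\le1$ for all $x\ge0$,
\begin{equation*}
c\,(t^\so)^2=v\sum_j\beta_jt^\so(1-\beta_jt^\so)^3\le vN,
\end{equation*}
that is, $t^\so\le M$. A creator with $\beta_i<1/M$ is therefore non-redundant, and
\eqref{eq:ratio} gives $1\le\sqrt{2R_i}\le1/(1-M\beta_i)$.

For (c), equation \eqref{eq:cubic} reads $kt=vN\beta(1-\beta t)^3$. For both $k=c$
and $k=2c$ the left side is positive at the root, so $\beta t<1$. In particular, all
creators are non-redundant. It also follows that $0<(1-\beta t)^3<k/(vN\beta^2)$, so
both roots tend to $1/\beta$ as $N\to\infty$. Dividing the buyer's equation by the
planner's and using \eqref{eq:ratio},
\begin{equation}\label{eq:limit}
(2R_i)^{3/2}=\frac{2t^\ast}{t^\so}\longrightarrow2.
\end{equation}
Hence $R_i\to2^{-1/3}$.
\end{proof}

\begin{remark}[The Limit Is Approached from Below]
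By \eqref{eq:order} and \eqref{eq:limit}, every finite homogeneous market has
$R_i<2^{-1/3}$, however large $\beta$ is. The informal discussion in \citet{dai2026}
mentions a bound $R_i\ge2^{-1/3}$ for large loadings. That bound is not part of their
proposition, and these markets show that it does not hold in general.
\end{remark}

\begin{remark}[Agreement with the Original Definition of Precision]
\label{rem:nonlinear}
Expanding $K(\bm h)=L_{\Lambda(\bm h)}(\bm h)$ gives
\begin{equation*}
K(\bm h)=\sum_ih_i-\frac{(\sum_ih_i\beta_i)^2}{v^{-1}+\sum_ih_i\beta_i^2}
\end{equation*}
on all of $\mathbb R^N_{\ge0}$, which is the precision function of \citet{dai2026}.
No nonlinear estimator does better. To see this, let $\hat X$ have finite variance and
be unbiased for every value of $X$, and let $Z$ be as in the proof of
Lemma~\ref{lem:bound}. Reweighting the Gaussian noise by the density
$D_x:=\exp\big(xZ-\frac12x^2\Var(Z)\big)$ translates each signal by
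$x\Cov(s_i,Z)=x$, so $\E[\hat XD_x]=X+x$. Since $(D_x-1)/x\to Z$ in $L^2$ as
$x\to0$, we get $\Cov(\hat X,Z)=1$. The Cauchy--Schwarz step then applies unchanged.
\end{remark}

\end{document}
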